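\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ot}{\widetilde{O}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Smin}{S_{\min}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Absorb}{\mathsf{Absorb}}

\title{Exact Sparse Submodular Function Minimization\\ in Nearly Optimal Parallel Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a real-valued submodular function on $n$ elements that has a minimizer with at most $k$ elements. We give a randomized algorithm that, with high probability, finds an exact minimizer using $k\cdot\poly(\log n)$ parallel rounds of evaluation queries. It makes $\poly(n)$ queries and real arithmetic operations in total. Among algorithms with polynomially many queries, this number of rounds is optimal up to $\poly(\log n)$ factors for every $k$.

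Graur, Jiang, and Sidford obtained an $\epsilon$-approximate minimizer in $\ot(k^7\log(\max_S|f(S)|/\epsilon))$ rounds, and left open whether sparsity helps when the number of rounds may not depend on the values of $f$. To our knowledge, our result is new even for $k=n$, where the known exact algorithm with $\ot(n)$ rounds takes exponential time. The algorithm works on all scales of the function at once, and we charge its rounds to a single hierarchy of partitions of the unknown sparse set.
\end{abstract}

\section{Introduction}

Submodular function minimization (SFM) is a common generalization of minimum cut, matroid intersection, and many other problems. A function $f:2^V\to\R$ on a set $V$ of $n$ elements is \emph{submodular} if
\[
f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)\qquad\text{for all }X,Y\subseteq V.
\]
Given an oracle that evaluates $f$, the task is to find a set of value $f^*=\min_S f(S)$. Polynomially many queries suffice \cite{GLS81}.

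This paper concerns how sequential those queries have to be. An algorithm submits queries in \emph{rounds}, each of polynomial size and depending only on the answers from earlier rounds. The number of rounds is its \emph{parallel depth}. For exact SFM the answer is known: the depth must be $\Omega(n/\log n)$ \cite{CGJS22}, and depth $O(n\log n)$ is achievable with exponential computation \cite{J22}.

Graur, Jiang, and Sidford \cite{GJS23} showed that much smaller depth is possible for \emph{$k$-sparse SFM}, in which $f$ is promised to have a minimizer of size at most $k$. They find an $\epsilon$-approximate minimizer in depth $\ot(k^7\log(|f|/\epsilon))$, where $|f|=\max_S|f(S)|$ and $\ot$ hides $\poly(\log n)$ factors. This improves on general-purpose algorithms only for $k$ below roughly $n^{1/7}$, and it gives no bound in terms of $n$ and $k$ alone. They left the latter as an open problem. We address the following question.

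\begin{center}
\emph{How many rounds are needed to find a $k$-sparse minimizer exactly?}
\end{center}

\subsection{Challenges}

The near-linear depth bound for general SFM rests on a volume argument in dimension $n$. Sparsity does not shorten that argument, since the convex hull of the $k$-sparse sets still has dimension $n$.

Methods that do use sparsity work at one \emph{scale} of the function at a time. They learn \emph{arcs}, which are statements of the form ``a minimizer containing $p$ contains $q$,'' and the arcs let them pass to a smaller scale. A $k$-element set can carry about $k^2$ arcs at different scales. Hence even an $\ot(k)$-round method for a single scale does not by itself give total depth $\ot(k)$. Moreover, the other $n-k$ elements have scales of their own, and the algorithm cannot tell which scales matter.

\subsection{Our Results}

Let $\Smin$ denote the inclusion-minimal minimizer of $f$.

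\begin{theorem}[Exact parallel $k$-sparse SFM]\label{thm:main}
There is a randomized algorithm that, given $k\ge1$ and an evaluation oracle for a submodular $f:2^V\to\R$ with $|\Smin|\le k$, outputs $\Smin$ with high probability. It has parallel depth $\ot(k)$ and uses $\poly(n)$ queries and real arithmetic operations.
\end{theorem}

The bound $k$ is used only to decide when to stop. Without it, the algorithm maintains a subset of $\Smin$ that equals $\Smin$ after $\ot(|\Smin|)$ rounds, with high probability. A sparse version of the construction of \cite{CGJS22} gives a matching lower bound.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $C\ge1$, $1\le k\le n/2$, and $r=\lceil (C+2)\log n/\log\lfloor n/k\rfloor\rceil$. A randomized algorithm that makes at most $n^C$ queries per round and solves $k$-sparse SFM exactly with probability greater than $1/n$ has depth at least $\lfloor k/r\rfloor$.
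\end{theorem}

For constant $C$ we have $r=O(\log n)$, and $r=O(1)$ when $k\le n^{1-\Omega(1)}$. The two theorems therefore determine the depth of exact $k$-sparse SFM up to $\poly(\log n)$ factors for all $k\le n$. Setting $k=n$ removes the promise.

\begin{corollary}[General SFM]
Any submodular function can be minimized exactly, with high probability, in depth $\ot(n)$ using $\poly(n)$ queries and real arithmetic operations.
\end{corollary}

The results have the following limits. Depth counts rounds of queries, and not the computation between rounds. Our polynomial has large degree, whereas the parallel algorithm of \cite{GJS23} is deterministic and makes $\ot(n^2k^7\log(|f|/\epsilon))$ queries. The functions in Theorem~\ref{thm:lower} have many scales, so that theorem does not rule out smaller depth for integer functions of polynomial range.

\subsection{Related Work}

\paragraph{Parallel SFM.}
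Table~\ref{tab} lists the closest upper bounds. Lower bounds were proved in \cite{BS20,CCK21,CGJS22}, and low-accuracy parallel algorithms were given in \cite{CGJS23}. Recently, Ene and Nguyen \cite{EN26} gave a strongly polynomial algorithm with $O(n^2\log n)$ queries. It extracts up to $O(n^2)$ arcs one after another, and we know of no near-linear depth bound for it.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Paper}&\textbf{Parallel depth}&\textbf{Accuracy}&\textbf{Computation}\\ \hline
\cite{LSW15}&$O(n\log(n|f|/\epsilon))$&$\epsilon$&polynomial\\
\cite{J22}&$O(n\log n)$&exact&exponential\\
\cite{J22}&$O(n^2\log\log n/\log n)$&exact&polynomial\\
\cite{GJS23}&$\ot(k^7\log(|f|/\epsilon))$&$\epsilon$&polynomial\\
This paper&$\ot(k)$&exact&polynomial\\ \hline
\end{tabular}
\caption{Parallel depth for $k$-sparse SFM.}\label{tab}
\end{table}

\paragraph{Sources of our tools.}
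Arcs were introduced in \cite{IFF01}. Lemmas~\ref{lem:ext} and~\ref{lem:arcs} are variants of the extension and the move-to-front test in \cite{DVZ21,GJS23}. Our optimization step combines randomized smoothing \cite{DBW12} with acceleration \cite{N83}, and treats large gradient coordinates separately as in \cite{AO19}. Its level-set analysis follows push--relabel and local flow methods \cite{GT88,HRW17}. Adding a small modular term to keep minimizers small also appears in work on directed cuts \cite{Q25}. Charging scales to contractions goes back to minimum-cost flow \cite{O93}, and our schedule of sparsity guesses is a variant of the restart schedule of \cite{LSZ93}.

\subsection{Paper Organization}

Section~\ref{sec:approach} is an overview and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:framework} reduces Theorem~\ref{thm:main} to a problem about chains. Section~\ref{sec:single} treats a single scale, and Section~\ref{sec:all} solves the chain problem. Section~\ref{sec:lower} proves the lower bound.

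\section{Our Approach}\label{sec:approach}

Let $h=f-f^*$. Informally, a set is cheap at scale $\gamma$ if its $h$-value is at most $\poly(n)\gamma$.

\subsection{Framework}

We reduce exact minimization to a task that tolerates polynomial error. For an unknown set $T$ of size $j$, we must produce in $\ot(j)$ rounds a chain of cheap sets such that $T$ is a union of differences of consecutive sets. Two applications recover a set maximizing $-f(T)/|T|$. Such a set lies in $\Smin$ and can be contracted. Thus $\ot(j)$ rounds buy $j$ elements of the minimizer.

\subsection{A Single Scale}

Suppose all marginal values are at most $u$. For each element $p$, we minimize $f(X)+\mu|X|$ over the sets containing $p$, where $\mu\approx u/j$. An accelerated method confines a minimizer to $O(j)$ elements, and a cutting plane method finishes on those elements. Both take $\ot(j)$ rounds. The resulting sets define a new function whose marginals are at most $u/2$. Repeating $O(\log n)$ times, we obtain a set that has small cost per element and contains the cheap sparse target. We say that the target has been \emph{absorbed}.

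\subsection{All Scales at Once}

We keep one chain for every scale and extend all of them in parallel. Elements that no cheap set separates are merged into a block, and the next scale treats each block as one element.

For the analysis, we partition $T$ at each scale into the classes that no cheap subset of $T$ separates. A class made of $s\ge2$ classes from slightly larger scales is absorbed in $\ot(s)$ rounds, once its predecessors have been absorbed. A class that is unchanged over a range of scales is absorbed at all of them in one round. The numbers $s-1$ telescope, so the total depth is $\ot(|T|)$ regardless of the number of scales or arcs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Conventions}

Throughout, $n$ is the size of the original ground set and bounds the size of every other ground set. We assume that $n$ exceeds a large constant, since otherwise one round of brute force suffices. Sparsity parameters above $n$ are replaced by $n$. ``Whp'' means with probability $1-n^{-c}$ for any desired constant $c$. An exponent written $O(1)$ in a hypothesis is an arbitrary constant, on which the hidden constants in the conclusion may depend.

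Real arithmetic operations include $\exp$, $\log$, rounding, and drawing a uniform random number. A subroutine that exceeds its stated resources is stopped and returns an empty answer. Resource bounds therefore hold even when a subroutine's hypotheses fail.

For a set function $F$, write $F(Y\mid B)=F(Y\cup B)-F(B)$ and $F^\mu(X)=F(X)+\mu|X|$. \emph{Contracting} $B$ means passing to $F(\cdot\mid B)$ on the remaining elements. For a vector $y$, write $y(X)=\sum_{e\in X}y_e$.

\subsection{Submodular Functions and the Lov\'asz Extension}

We assume $f(\emptyset)=0$. Since $h=f-f^*$ is nonnegative and submodular,
\begin{equation}\label{eq:uncross}
\max\{h(X\cup Y),\,h(X\cap Y)\}\le h(X)+h(Y).
\end{equation}
Call $F:2^E\to\R$ \emph{$u$-bounded} if it is submodular, $F(\emptyset)=0$, $F(\{e\})\le u$ for all $e$, and $F\ge-n^{O(1)}u$.

The Lov\'asz extension $\hat F:\R^E\to\R$ is convex \cite{L83}. At a point $x$ with distinct coordinates, its gradient is
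\[
g_e(x)=F(\{e\}\mid\{e':x_{e'}>x_e\}),
\]
which takes one round to compute. Cutting plane methods applied to $\hat F$ give the following.

\begin{theorem}[\cite{LSW15,JLSW20}]\label{thm:cp}
Let $F$ be submodular on $m\le n$ elements with $|F|\le n^{O(1)}\epsilon$. A set of value at most $\min F+\epsilon$ can be found whp in $O(m\log n)$ rounds, using $\poly(n)$ queries and operations.
\end{theorem}

Every subroutine below uses $\poly(n)$ queries and operations, so we state only its depth.

\subsection{Ring Families and Extensions}

A \emph{ring family} is a family of sets closed under union and intersection. If it contains $\emptyset$, its \emph{atoms} are the classes of elements of its largest member that no member separates. The consecutive differences of any maximal nested sequence of members are exactly the atoms.

Each member of a generated ring family is a union of at most $n$ intersections of at most $n$ generators. By \eqref{eq:uncross},
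\begin{equation}\label{eq:ring}
h\le\gamma\text{ on the generators}\quad\Longrightarrow\quad h\le n^2\gamma\text{ on the ring family.}
\end{equation}

\begin{lemma}[Extension]\label{lem:ext}
Let $F$ be submodular with $F(\emptyset)=0$, and let $\cR\subseteq2^E$ be a ring family containing $\emptyset$ and $E$. Suppose $\cR$ has \emph{slope} $u$, meaning that $F(Y)-F(X)\le u|Y\setminus X|$ for all $X\subseteq Y$ in $\cR$. Let $X^\circ$ be the largest member of $\cR$ inside $X$. Then
\[
F^\sharp(X)=F(X^\circ)+u|X\setminus X^\circ|
\]
is submodular and has singleton values at most $u$. Moreover, if $\theta\le u$ and $F^\sharp(X)\le\theta|X|$, then $F(X^\circ)\le\theta|X^\circ|$.
\end{lemma}

\begin{proof}
On $\cR$, the function $\Gamma(X)=u|X|-F(X)$ is nonnegative, nondecreasing, and supermodular. We have $(X\cap Y)^\circ=X^\circ\cap Y^\circ$ and $(X\cup Y)^\circ\supseteq X^\circ\cup Y^\circ$, so $X\mapsto\Gamma(X^\circ)$ is supermodular. The first two claims follow from $F^\sharp(X)=u|X|-\Gamma(X^\circ)$. The last follows from the definition.
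\end{proof}

\section{Our Framework}\label{sec:framework}

\subsection{Chains and Arcs}

A \emph{chain} is a sequence $b_1,\dots,b_r$ of disjoint nonempty subsets of $V$, called \emph{blocks}. Its \emph{prefixes} are $Z_a=b_1\cup\dots\cup b_a$ for $0\le a\le r$, and its \emph{height} is $\max_a h(Z_a)$. We identify a family $X$ of blocks with its union when evaluating $f$ or $h$, but $|X|$ counts blocks. Our main technical result is proved in Section~\ref{sec:all}.

\begin{theorem}[Chains]\label{thm:chain}
Given a submodular $f$ and $j\ge1$, one can compute in depth $\ot(j)$ a list of $\poly(n)$ chains with the following property. Fix $T\subseteq V$ with $|T|\le j$ and $\eta=\max\{h(\emptyset),h(T)\}>0$. Then whp some chain in the list has height at most $n^{27}\eta$ and has $T$ as a union of blocks.
\end{theorem}

A low chain lets us find arcs quickly.

\begin{lemma}[Arcs from a chain]\label{lem:arcs}
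Suppose we are given $H$, a chain of height at most $H$, and a union $A$ of some of its blocks. Let $E$ be the family of the other blocks. In $j$ rounds one can compute, for some of the blocks $p\in E$, a family $C_p\subseteq E$ with $p\in C_p$ and $h(A\cup C_p)\le3nH$. If $X\subseteq E$, $|X|\le j$, and $h(A\cup X)\le H$, then for every $p\in X$ the family $C_p$ is defined and contained in $X$.
\end{lemma}

\begin{proof}
For each $p$ in parallel, start with $P=\{p\}$. In each round compute $f(b_a\mid A\cup P\cup Z_{a-1})$ for all $a$. If one of these values is below $-2H$, add that block to $P$. Otherwise stop and set $C_p=P$. In the latter case, summing over $a$ gives $h(A\cup P)\le h(Z_r)+2nH\le3nH$.

Suppose $P\subseteq X$ and $b_a\in E\setminus X$. By submodularity and \eqref{eq:uncross},
\[
f(b_a\mid A\cup P\cup Z_{a-1})\ge f(b_a\mid A\cup X\cup Z_{a-1})\ge-h(A\cup X\cup Z_{a-1})\ge-2H.
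\]
So $P$ stays inside $X$, and the process stops within $j$ rounds.
\end{proof}

\subsection{Finding Dense Sets}

The \emph{density} of a nonempty set is $\rho(X)=-f(X)/|X|$. Submodularity gives $f(X\cap\Smin)\le f(X)$. Hence
\begin{equation}\label{eq:dense}
\rho(X)>0\text{ and }X\not\subseteq\Smin\quad\Longrightarrow\quad\rho(X\cap\Smin)\ge(1+1/n)\rho(X).
\end{equation}

\begin{lemma}[Candidates]\label{lem:cand}
In depth $\ot(j)$ one can compute $\poly(n)$ nonempty \emph{candidate} sets, each of size at most $j$, with the following property. Suppose $f^*<0$ and a fixed set $T$ with $|T|\le j$ attains the maximum density $\beta$. Then whp $T$ is a union of candidates of density at least $(1-n^{-2})\beta$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:chain}. For each chain let $m=\max_a|f(Z_a)|$ and $\zeta=m/n^{60}$, skipping chains with $m=0$. For every positive multiple $\nu\le3m$ of $\zeta$, apply Theorem~\ref{thm:chain} to $f^\nu$. On each resulting chain, apply Lemma~\ref{lem:arcs} to $f^\nu$ with $A=\emptyset$ and $H=n^{28}\zeta$. Output the sets $C_p$ that have at most $j$ elements. The calls in each of these three stages run in parallel.

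In the first stage $\eta=-f^*\le n\beta$. The chain promised for $T$ therefore has $m\le n^{28}\beta$. It also has $m\ge\beta/2$, because
\[
f(T)\ge\sum_{b_a\subseteq T}f(b_a\mid Z_{a-1})\ge-2m|T|.
\]
So some $\nu$ that we try lies in $(\beta,\beta+\zeta]$, with $\zeta\le\beta/n^{32}$. For this $\nu$ we have $\min f^\nu=0$ and $0<f^\nu(T)\le n\zeta$. The second stage thus yields a chain of $f^\nu$-height at most $H$ in which $T$ is a union of blocks. Lemma~\ref{lem:arcs} covers $T$ by subsets $C$ with $f^\nu(C)\le3n^{29}\zeta\le\beta/n^2$. Each has $\rho(C)\ge\nu-\beta/n^2$.
\end{proof}

\begin{lemma}[Dimensionality reduction]\label{lem:reduce}
In depth $\ot(j)$ one can compute a set $R$ such that whp $R\subseteq\Smin$. Under the assumptions of Lemma~\ref{lem:cand}, whp $T\subseteq R$.
\end{lemma}

\begin{proof}
For each candidate $C$ with $\rho(C)>0$, apply Lemma~\ref{lem:cand} to the restriction of $f$ to $C$. Accept $C$ unless this returns a set of density above $(1+2n^{-2})\rho(C)$. Let $R$ be the union of the accepted candidates.

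A candidate of density at least $(1-n^{-2})\beta$ is always accepted, so $T\subseteq R$. Suppose instead that $C\not\subseteq\Smin$. All subsets of $C$ have size at most $j$. By \eqref{eq:dense}, the inner call returns whp a set of density at least $(1-n^{-2})(1+1/n)\rho(C)$, and $C$ is rejected.
\end{proof}

\subsection{Meta Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:chain}]
Start with $W=\emptyset$. A \emph{pass} tries the powers of two $j<2k$ in increasing order, applying Lemma~\ref{lem:reduce} to $f(\cdot\mid W)$. As soon as $|R|>j/2$, add $R$ to $W$ and begin a new pass. If a pass ends without this happening, output $W$.

Whp $W\subseteq\Smin$ throughout, since the minimal minimizer of $f(\cdot\mid W)$ is then $\Smin\setminus W$. If $W\ne\Smin$, this function has a negative value. By \eqref{eq:dense}, a set $T$ of maximum density lies in $\Smin\setminus W$, so $|T|\le k$. The pass therefore succeeds no later than at the $j$ with $|T|\le j<2|T|$. Hence the output is $\Smin$.

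A pass that succeeds at $j$ has depth $\ot(j)$ and adds more than $j/2$ elements. The successful passes have total depth $\ot(|\Smin|)$, and the last pass has depth $\ot(k)$.
\end{proof}

\section{Absorbing Sparse Sets at a Single Scale}\label{sec:single}

In this section $0<\mu\le u\le n^{O(1)}\mu$, and $K\le n^{O(1)}$ is a positive integer.

\subsection{Level Sets via Smoothing}

\begin{lemma}[Level sets]\label{lem:levels}
Let $F:2^E\to\R$ be $u$-bounded with $F^{2\mu}\ge0$. In depth $\ot(u/\mu+K)$ one can find $B_0\subseteq\dots\subseteq B_K$ such that whp
\begin{enumerate}
\item $F(B_r)\le-\frac\mu8|B_r|$ for all $r$, and
\item $F(Y\mid B_r)\ge-\mu|Y|$ for all $r<K$ and $Y\subseteq E\setminus B_{r+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=K+\lceil30(u/\mu)\ln n\rceil$, $w=1/M$, and $\sigma=w/(c\ln n)$ for a large constant $c$. Let $\xi\in\R^E$ have independent standard logistic coordinates, and define
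\begin{equation}\label{eq:Phi}
\bar F(x)=\E\,\hat F(x+\sigma\xi),\qquad
\Phi(x)=\bar F(x)+\frac\mu2\sum_e x_e+\frac\mu8\sum_e x_e^2 .
\end{equation}
Let $x^*$ minimize $\Phi$ over $\R^E_{\ge0}$. Let $y$ be the expectation of $g(x^*+\sigma\xi)$ conditioned on the event $\|\sigma\xi\|_\infty<w/4$. This event fails with probability at most $2n^{1-c/4}$, and all marginals lie in $[-3nu,u]$. So $\|y-\nabla\bar F(x^*)\|_\infty\le\mu/8$, and the optimality conditions give
\begin{equation}\label{eq:kkt}
y_e\ge-\tfrac58\mu-\tfrac14\mu x_e^*\ \text{ for all }e,\qquad
y_e\le-\tfrac38\mu-\tfrac14\mu x_e^*\ \text{ if }x_e^*>0 .
\end{equation}

\emph{Two inequalities.} Take any $x$ with $\|x-x^*\|_\infty\le w/4$. Write $X_t=\{e:x_e>t\}$ and $N_t=|X_t|$. On the event above, the decreasing order of $x^*+\sigma\xi$ places all of $X_{t+w}$ before all of $E\setminus X_t$. Hence some initial segment $P$ of this order has $X_{t+w}\subseteq P\subseteq X_t$. Since $F(P)=g(P)$ and all marginals are at most $u$, taking expectations gives
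\begin{equation}\label{eq:upper}
F(X_t)\le y(X_{t+w})+u(N_t-N_{t+w}).
\end{equation}
The same ordering and submodularity give
\begin{equation}\label{eq:lowerY}
F(Y\mid X_{t+w})\ge y(Y)\qquad\text{for }Y\subseteq E\setminus X_t .
\end{equation}

\emph{The optimum is bounded.} Take $x=x^*$ and $t\ge8$. From $F^{2\mu}\ge0$, \eqref{eq:kkt}, and \eqref{eq:upper},
\[
-2\mu N_t\le-\tfrac94\mu N_{t+w}+u(N_t-N_{t+w}).
\]
Thus $N_t\ge(1+\frac{\mu}{12u})N_{t+w}$. Applying this $M$ times gives $N_9=0$, so $x^*\in[0,9]^E$. By Lemma~\ref{lem:agd} in the appendix, we can compute whp a point $x$ with $\|x-x^*\|_\infty\le w/4$ in depth $\ot(M)$.

\emph{Choosing the sets.} For this $x$, call $t\in\{w,2w,\dots,1\}$ \emph{good} if $N_t\le(1+\frac{\mu}{8u})N_{t+w}$. At most $1+16(u/\mu)\ln n$ values are not good. Pick good values $t_0>\dots>t_K$ and set $B_r=X_{t_r}$. For good $t$, \eqref{eq:kkt} and \eqref{eq:upper} give $F(X_t)\le-\frac\mu4N_{t+w}\le-\frac\mu8N_t$. Every $e\notin B_{r+1}$ has $x_e\le t_r-w$, so $x_e^*\le1$ and $y_e\ge-\mu$. The second claim now follows from \eqref{eq:lowerY}.
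\end{proof}

\begin{lemma}[Cleaning]\label{lem:clean}
Let $F:2^E\to\R$ be $u$-bounded. In depth $\ot(u/\mu+K)$ one can find disjoint sets $B,D$ such that each element lies in $D$ with probability at most $1/K$, and whp
\begin{enumerate}
\item $F(B)\le-\frac\mu8|B|$,
\item $F(Y\mid B)\ge-\mu|Y|$ for all $Y\subseteq E\setminus(B\cup D)$, and
\item $D=\emptyset$ if every $X$ with $F(X)\le-\frac\mu8|X|$ has $|X|<K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $S=O(\log n)$ with $F\ge-2^S\mu$. For $s=S,\dots,0$, apply Lemma~\ref{lem:levels} to the current function with parameters $2^s\mu$, $\max\{u,2^s\mu\}$, and $K'=(S+1)K$. Pick $r<K'$ with $B_r=B_{r+1}$ if there is one, and otherwise pick $r$ uniformly. Contract $B_r$ and delete $B_{r+1}\setminus B_r$. Let $B$ and $D$ collect the contracted and the deleted elements.

The second conclusion of each call is the hypothesis of the next, and for $s=0$ it is claim 2. Summing the first conclusions gives claim 1. The sets $B_{r+1}\setminus B_r$ are disjoint, so a stage deletes a given element with probability at most $1/K'$. Finally, in each stage the union of $B_{K'}$ with the earlier contracted sets satisfies the inequality in claim 3. Under the hypothesis of that claim $|B_{K'}|<K'$, so two consecutive sets coincide and nothing is deleted.
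\end{proof}

\subsection{Computing Closures}

\begin{lemma}[Closures]\label{lem:closure}
Let $F:2^E\to\R$ be $u$-bounded with $F^{\mu/16}\ge0$. In depth $\ot(u/\mu)$ one can find sets $C_p\ni p$, for all $p\in E$, such that $q\in C_p$ implies $C_q\subseteq C_p$, and whp
\[
F^\mu(C_p)\le\min_{X\ni p}F^\mu(X)+\mu/2 .
\]
\end{lemma}

\begin{proof}
For each $p$ in parallel, apply Lemma~\ref{lem:clean} to $F(\cdot\mid\{p\})$ with $K=\lceil16u/\mu\rceil+2$. If $F(X\mid\{p\})\le-\frac\mu8|X|$, then
\[
-\tfrac{\mu}{16}(|X|+1)\le F(X\cup\{p\})\le u-\tfrac\mu8|X|,
\]
so $|X|<K$. Hence $D=\emptyset$, $|B|<K$, and $Z=B\cup\{p\}$ minimizes $F^\mu$ among its supersets. By submodularity $F^\mu(X\cap Z)\le F^\mu(X)$ for all $X$. So Theorem~\ref{thm:cp}, applied inside $Z$, finds a set $C'_p\ni p$ within $\mu/(2n)$ of the desired minimum.

Let $C_p$ be the smallest set that contains $p$ and contains $C'_q$ whenever it contains $q$. Adding $C'_q$ to a set $Y\ni q$ raises $F^\mu$ by at most $F^\mu(C'_q)-F^\mu(C'_q\cap Y)\le\mu/(2n)$. The set $C_p$ arises from $C'_p$ by fewer than $n$ such additions.
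\end{proof}

\subsection{Absorption}

Call $X$ \emph{$\gamma$-stable} for $F$ if $F(X)\le F(Y)+\gamma$ for all $Y\subseteq X$. By submodularity, this is equivalent to $F(X\cup Y)\le F(Y)+\gamma$ for all $Y$. Consequently, $X\setminus B$ is $\gamma$-stable after contracting any $B$. In Lemma~\ref{lem:ext}, a $\gamma$-stable member of $\cR$ is also $\gamma$-stable for $F^\sharp$, since $F^\sharp(Y)\ge F(Y^\circ)$.

\begin{lemma}[Absorption]\label{lem:absorb}
Let $F:2^E\to\R$ be $u$-bounded and let $u/n^{O(1)}\le\theta\le u$. In depth $\ot(j)$ one can find $U$ with $F(U)\le\theta|U|$ that contains whp any fixed $(\theta/n^2)$-stable set of size at most $j$.
\end{lemma}

\begin{proof}
Increase $u$ so that $u=2^L\theta$ with $1\le L=O(\log n)$, and let $\gamma=\theta/n^2$. We use the following recursion, with $L$ and $j$ held fixed. If $u=\theta$, return the whole ground set. Otherwise let $\mu=u/(16j)$ and $\mu'=\mu/(16L)$. Note that $\gamma\le\mu'$.
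\begin{enumerate}
\item Apply Lemma~\ref{lem:clean} with $\mu'$ and $K=8jL$. Let $G=F(\cdot\mid B)$ on $E\setminus(B\cup D)$, so that $G^{\mu'}\ge0$.
\item Apply Lemma~\ref{lem:closure} to $G$ with $\mu$. Let $E'$ be the union of the $C_p$ with $G^\mu(C_p)\le u/4$. Let $\cR$ be the ring family of all unions of sets $C_q$ with $q\in E'$.
\item Recurse on the extension $G^\sharp:2^{E'}\to\R$ with slope $u/2$, obtaining $U'$. Return $B\cup(U')^\circ$.
\end{enumerate}

\emph{The slope is valid.} Each $q\in E'$ lies in a set of $G^\mu$-value at most $u/4$, so $G^\mu(C_q)\le u/2$. For $Y\in\cR$,
\[
G(Y\cup C_q)-G(Y)\le G(C_q)-G(C_q\cap Y)\le G^\mu(C_q)\le u/2 .
\]
Thus $\cR$ has slope $u/2$ and $G^\sharp$ is $(u/2)$-bounded. The value bound follows by induction from Lemma~\ref{lem:ext} and $F(B)\le0$. Each of the $L$ levels has depth $\ot(j)$.

\emph{The target survives.} Suppose a level starts with a $\gamma$-stable target of size at most $2j$. It meets $D$ with probability at most $1/(4L)$. Assume it does not, and let $X$ be its part outside $B$. We may assume $X\ne\emptyset$. For $p\in X$,
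\[
G^\mu(C_p)\le\gamma+2j\mu+\mu/2\le u/4 ,
\]
so $X'=\bigcup_{p\in X}C_p$ belongs to $\cR$.

Adding $C_p$ to a set containing $p$ raises $G^\mu$ by at most $\mu/2$. It therefore lowers $G$ by at least $\mu/2$ per new element. This gives $G(X'\cup Y)\le G(X\cup Y)\le G(Y)+\gamma$ for all $Y$, so $X'$ is $\gamma$-stable. It also gives
\[
-\mu'|X'|\le G(X')\le\gamma-\tfrac\mu2(|X'|-|X|),
\]
whence $|X|\ge(1-\frac1{4L})|X'|$. We use $X'$ as the next target. Over all levels the target grows by a factor of at most $4/3$, so its size stays at most $2j$. If $X'\subseteq U'$, then $X'\subseteq(U')^\circ$ and the returned set contains the current target.

One run thus succeeds with probability at least $1/2$. Check its value bound with a query, and replace its output by $\emptyset$ if the check fails. Contract the output and repeat, $O(\log n)$ times in all. Return the union of the outputs.
\end{proof}

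Lemma~\ref{lem:absorb} allows $F$ to have values far below $-\theta$. This matters because we apply it after contracting a set whose $h$-value may be about $n\theta$.

\begin{corollary}[Absorption along a chain]\label{cor:absorb}
In the setting of Lemma~\ref{lem:arcs}, let $E_0\subseteq E$, and let $\theta\ge H/n^{O(1)}$ satisfy $h(A)+\theta\le H$. In depth $\ot(j)$ one can find $U\subseteq E_0$ with $f(U\mid A)\le\theta|U|$ and the following property. If $T$ is a fixed set such that $h(T)\le\theta/n^2$ and $T\setminus A$ is a union of at most $j$ blocks of $E_0$, then whp $T\subseteq A\cup U$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:arcs}. Let $\cR$ consist of the $Y\subseteq E_0$ such that, for all $p\in Y$, the family $C_p$ is defined and contained in $Y$. By \eqref{eq:uncross}, $h(A\cup Y)\le3n^2H$ on $\cR$. So $F=f(\cdot\mid A)$ has slope $u=3n^2H$ on $\cR$, and its extension $F^\sharp$, defined on the subsets of the largest member of $\cR$, is $u$-bounded. Apply Lemma~\ref{lem:absorb} to $F^\sharp$ to get $U'$, and return $(U')^\circ$.

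Let $X$ be the family of blocks forming $T\setminus A$. By \eqref{eq:uncross}, $X$ is $(\theta/n^2)$-stable for $F$ and $h(A\cup X)\le H$. Hence $X\in\cR$ by Lemma~\ref{lem:arcs}, and whp $X\subseteq(U')^\circ$.
\end{proof}

\section{All Scales at Once}\label{sec:all}

We now prove Theorem~\ref{thm:chain}. In one round compute
\[
\gamma_0=\sum_{e\in V}\max\bigl\{|f(\{e\})|,\ |f(\{e\}\mid V\setminus\{e\})|\bigr\},
\]
which bounds $h$ on all sets. If $\gamma_0=0$ there is nothing to prove. For $i\ge-1$ let
\[
\gamma_i=n^{-14i}\gamma_0,\qquad\theta_i=n^4\gamma_i,\qquad\theta_i'=n^9\gamma_i,\qquad H_i=n^{13}\gamma_i .
\]

\subsection{The Algorithm}

For every $i\ge0$ we maintain a chain $\cZ_i$, whose blocks have union $A_i$. The chain $\cZ_0$ consists of all singletons, and the others start empty. We only append blocks, and each block appended to $\cZ_i$ is a union of blocks of $\cZ_{i-1}$. Hence $A_0\supseteq A_1\supseteq\cdots$, and the blocks of all chains together form a laminar family. There are two kinds of updates.

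\paragraph{Heavy update at scale $i$ with sparsity $s$.}
Let $A=A_i$, and let $E$ be the family of blocks of $\cZ_{i-1}$ outside $A$. Write $\Absorb(E_0,\theta)$ for Corollary~\ref{cor:absorb} with the chain $\cZ_{i-1}$, the bound $H_{i-1}$, the set $A$, and sparsity $s$.
\begin{enumerate}
\item Compute $U_0=\Absorb(E,\theta_i)$, and $U_b=\Absorb(E\setminus\{b\},\theta_i)$ for all $b\in E$. For $a\in U_0$, let $D_a$ be the intersection of those among these families that contain $a$.
\item Compute $U=\Absorb(\{a\in U_0:|D_a|\le s\},\theta_i)$.
\item Compute $U'_b=\Absorb(U\setminus\{b\},\theta'_i)$ for all $b\in U$. Take a maximal nested sequence in the ring family generated by $\emptyset$, $U$, and the $U'_b$. Append its consecutive differences to $\cZ_i$ as new blocks.
\end{enumerate}
Step 2 decides what is absorbed. Steps 1 and 3 ensure that no cheap set splits a new block.

\paragraph{Light update.}
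For $i=1,2,\dots$ in order, let $A$ be the value of $A_i$ before the update. Append to $\cZ_i$ every block $b$ of the already updated $\cZ_{i-1}$ that lies outside $A$ and has $f(b\mid A)\le\theta_i$. Blocks are appended in the order of their least elements.

\paragraph{Schedule.}
There are iterations $t=1,\dots,11j$. Let $s_t$ be the largest power of two dividing $t$. Iteration $t$ first performs heavy updates with sparsity $s_t$ at all scales $i\ge1$ with $A_i\ne A_{i-1}$. These run in parallel on the chains as they stood at the start of the iteration. It then performs one light update. At the end we output all distinct chains.

\begin{lemma}[Implementation]\label{lem:impl}
The algorithm has depth $\ot(j)$, uses $\poly(n)$ queries and operations, and outputs $O(nj)$ chains.
\end{lemma}

\begin{proof}
At any time there are at most $n+1$ distinct sets $A_i$ and at most $2n$ distinct blocks. An iteration therefore performs at most $n$ heavy updates. A light update creates no new blocks, so all values that it needs come from one round of $O(n^2)$ queries.

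A light update copies each block to an interval of consecutive scales, possibly infinite. The end of this interval can be computed by taking logarithms of the queried values. So each iteration adds $O(n)$ breakpoints to the map $i\mapsto\cZ_i$, and we store the map by its breakpoints. Finally, the depth is $\sum_{t\le11j}\ot(s_t)=\ot(j)$.
\end{proof}

\subsection{Invariants}

Fix $T$ and $\eta$ as in Theorem~\ref{thm:chain}, and let $i^*\ge0$ be the largest index with $\gamma_{i^*}\ge\eta$. Scales beyond $i^*$ do not influence the earlier ones, and we claim nothing about them. A set \emph{splits} a block if it contains some but not all of its elements.

\begin{lemma}\label{lem:inv}
Whp the following hold at all times for $0\le i\le i^*$.
\begin{enumerate}
\item[(a)] $f(A_i)\le\theta_i|A_i|$, and hence $h(A_i)\le2n^5\gamma_i$.
\item[(b)] $\cZ_i$ has height at most $H_i$.
\item[(c)] No set $Y$ with $h(Y)\le\gamma_i$ splits a block of $\cZ_i$.
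\end{enumerate}
\end{lemma}

\begin{proof}
The claims hold initially, since $h\le\gamma_0$ and $h(\emptyset)\le\gamma_i$. In a light update, submodularity shows that each new prefix $Z$ has $f(Z)\le\theta_i|Z|$. This gives (a) and (b), and (c) is inherited from scale $i-1$.

Consider a heavy update. The invariants supply the hypotheses of Corollary~\ref{cor:absorb}, whose value bound gives (a). The same bound shows that $A\cup U_0$, each $A\cup U_b$, and $A\cup U$ have $h$-value at most $2n^5\gamma_i$. Likewise $h(A\cup U'_b)\le2n^{10}\gamma_i$. By \eqref{eq:ring}, each new prefix has $h$-value at most $2n^{12}\gamma_i$, proving (b).

For (c), note that a set $Y$ with $h(Y)\le\gamma_i$ splits no block of $\cZ_{i-1}$. It suffices to show that two blocks $a,b\in U$ end up in different new blocks whenever some such $Y$ contains $a$ and avoids $b$. Fix one $Y$ for each such pair, and let
\[
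Y'=Y\cap(A\cup D_a)\cap(A\cup U).
\]
The family $D_a$ is an intersection of at most $n$ families from step 1. So \eqref{eq:uncross} gives
\[
h(Y')\le(1+2n^6+2n^5)\gamma_i\le\theta'_i/n^2 .
\]
Also, $Y'\setminus A$ is a union of at most $|D_a|\le s$ blocks of $U\setminus\{b\}$, one of which is $a$. This set is determined before step 3, so whp $a\in U'_b$. Since $b\notin U'_b$, the blocks $a$ and $b$ lie in different atoms.
\end{proof}

\subsection{Putting It All Together: Proof of Theorem~\ref{thm:chain}}

We show that whp $T\subseteq A_{i^*}$ at the end. This suffices: by Lemma~\ref{lem:inv}, $T$ is then a union of blocks of $\cZ_{i^*}$, whose height is at most $n^{13}\gamma_{i^*}<n^{27}\eta$. The resource bounds are those of Lemma~\ref{lem:impl}.

\paragraph{A hierarchy on $T$.}
For $-1\le i\le i^*$, let $\cL_i$ be the ring family generated by the sets $Y\subseteq T$ with $h(Y)\le\gamma_i$. Each $\cL_i$ contains $\emptyset$ and $T$, and
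\[
2^T=\cL_{-1}=\cL_0\supseteq\cL_1\supseteq\dots\supseteq\cL_{i^*}.
\]
Take a maximal nested sequence in $\cL_{i^*}$, extend it to a maximal one in $\cL_{i^*-1}$, and continue to $\cL_0$. This defines a linear order on $T$. Every atom $C$ of every $\cL_i$ is an interval of this order, and the initial segment $T_C$ ending with $C$ belongs to $\cL_i$. By \eqref{eq:ring},
\begin{equation}\label{eq:TC}
h(T_C)\le n^2\gamma_i=\theta_i/n^2 .
\end{equation}

\paragraph{Tasks.}
A \emph{task} is a pair $(i,C)$, where $1\le i\le i^*$ and $C$ is an atom of $\cL_i$. It is \emph{done} once $C\subseteq A_i$. Its \emph{weight} $w(i,C)$ is the number of atoms of $\cL_{i-2}$ inside $C$. If $m_i$ is the number of atoms of $\cL_i$, then
\begin{equation}\label{eq:tele}
\sum_{(i,C)}\bigl(w(i,C)-1\bigr)=\sum_{i=1}^{i^*}(m_{i-2}-m_i)\le2j .
\end{equation}
Sort the tasks by the last element of $C$, breaking ties by increasing $i$.

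Suppose all tasks before $(i,C)$ are done. Then $T_C\setminus C\subseteq A_i$ and $T_C\subseteq A_{i-1}$. We claim that
\begin{equation}\label{eq:few}
T_C\setminus A_i\text{ is a union of at most }w(i,C)\text{ blocks of }\cZ_{i-1}.
\end{equation}
It is a union of blocks by \eqref{eq:TC} and invariant (c) at scale $i-1$, and it lies in $C$. Two elements of $T$ in different blocks are separated by a prefix $Z$ of $\cZ_{i-1}$. Since $h(Z\cap T)\le H_{i-1}+\eta\le\gamma_{i-2}$, they lie in different atoms of $\cL_{i-2}$. This proves \eqref{eq:few}.

\paragraph{Tasks of weight at least two.}
Suppose an iteration $t$ with $s_t\ge w(i,C)$ begins while $(i,C)$ is the first task not done. Then $A_i\ne A_{i-1}$, so a heavy update runs at scale $i$. Let $X$ be the family of blocks in \eqref{eq:few}. By \eqref{eq:TC} and Corollary~\ref{cor:absorb}, whp $X\subseteq U_0$, and $X\subseteq U_b$ for every $b\notin X$. Hence $D_a\subseteq X$ for all $a\in X$, and all of $X$ is available in step 2. The same corollary gives $X\subseteq U$ whp, which completes the task.

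Among any $2w(i,C)$ consecutive iterations, one has $s_t\ge w(i,C)$. By \eqref{eq:tele}, there are at most $2j$ tasks of weight at least two, and their total weight is at most $4j$. They account for at most $8j$ iterations.

\paragraph{Tasks of weight one.}
Group these tasks into maximal consecutive runs with a common last element. There are at most $j+2j$ runs. We claim that if all tasks before a run are done, the next light update completes the whole run.

The update visits scales in increasing order. By induction along the run, all tasks before $(i,C)$ are done when it reaches scale $i$. By \eqref{eq:few}, $T_C\setminus A_i$ is then empty or a single block $b$ of $\cZ_{i-1}$. In the second case, \eqref{eq:uncross} and \eqref{eq:TC} give $f(b\mid A_i)\le h(T_C)\le\theta_i$, so $b$ is appended.

All tasks are therefore done within $8j+3j$ iterations. This proves Theorem~\ref{thm:chain}, and with it Theorem~\ref{thm:main}. \qed

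\section{Lower Bound}\label{sec:lower}

We use the following building block.

\begin{lemma}[{\cite[Lemma 3.2]{CGJS22}}]\label{lem:block}
Let $\emptyset\ne R\subseteq A\subseteq V$. There is a function $\psi$, depending only on $V$, $A$, and $R$, with the following property. If $G:2^{V\setminus A}\to[0,2]$ is submodular with unique minimizer $S$, then
\[
X\mapsto\psi(X)+\frac{\mathbf 1[X\cap A=R]}{8|V|}\,G(X\setminus A)
\]
is submodular, takes values in $[0,2]$, and has unique minimizer $R\cup S$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=\lfloor k/r\rfloor$, which we may assume is positive, and let $s=\lfloor n/k\rfloor$. Partition $V$ into parts $V_1,\dots,V_d$, each of size at least $rs$. Choose $r$-element sets $R_i\subseteq V_i$ independently and uniformly. Apply Lemma~\ref{lem:block} with $(A,R)=(V_i,R_i)$ for $i=d,\dots,1$, starting from the zero function on the empty ground set. The resulting function has the unique minimizer $\bigcup_iR_i$, of size at most $k$. Its value at a set $X$ with $X\cap V_i\ne R_i$ depends only on $R_1,\dots,R_i$.

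Consider an algorithm with $d-1$ rounds. Fix its random bits, and treat its output as a query in round $d$. Say that round $i$ \emph{hits} if one of its queries has $X\cap V_i=R_i$. Whether some round before $i$ hits is determined by $R_1,\dots,R_{i-1}$. If none does, these sets also determine the queries of round $i$. So round $i$ is the first to hit with probability at most
\[
n^C\Big/\binom{rs}{r}\le n^Cs^{-r}\le n^{-2}.
\]
A correct output is a hit in round $d$. The success probability is thus at most $d/n^2\le1/n$.
\end{proof}

\appendix
\section{Optimization Method}

We use the notation of Lemma~\ref{lem:levels}. Marginals may be as negative as $-\Omega(nu)$, so $\Phi$ need not be $O(u/\sigma)$-smooth. However, its curvature is large only in coordinates where its gradient is very negative.

\begin{lemma}[Local smoothness]\label{lem:smooth}
Let $z_e(x)=u-\partial_e\bar F(x)\ge0$. If $\|d\|_\infty\le\sigma$, then
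\[
\bar F(x+d)\le\bar F(x)+\langle\nabla\bar F(x),d\rangle+\frac8\sigma\sum_ez_e(x)d_e^2 .
\]
\end{lemma}

\begin{proof}
We have $z_e(x)=\E[u-g_e(x+\sigma\xi)]$, and the integrand is nonnegative. The logarithm of the logistic density is $1$-Lipschitz, so $|\partial_ez_e|\le z_e/\sigma$. By submodularity, $z_e$ is nondecreasing in every other coordinate. It is also unchanged when a constant is added to all coordinates.

Thus $\nabla^2\bar F$ has nonpositive off-diagonal entries and zero row sums. It is a graph Laplacian, so $\nabla^2\bar F(x)\preceq\frac2\sigma\operatorname{diag}(z(x))$. The same three properties give
\[
z_e(x+d)\le z_e\bigl(x-(\sigma-d_e)\mathbf 1_e\bigr)\le\exp(2)\,z_e(x)
\]
for $\|d\|_\infty\le\sigma$. Taylor's theorem finishes the proof.
\end{proof}

\begin{lemma}[Acceleration]\label{lem:agd}
If $x^*\in Q=[0,9]^E$, then a point within $w/4$ of $x^*$ in $\ell_\infty$ can be computed whp in $O(\sigma^{-1}\log n)$ rounds.
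\end{lemma}

\begin{proof}
The function $\Phi$ in \eqref{eq:Phi} is $\lambda$-strongly convex with $\lambda=\mu/4$. Let $\alpha=\sigma/4000$ and $\varepsilon=\lambda w^2/(4000n)$. Starting from $x=v=0$, repeat the following step.

Set $p=(x+\alpha v)/(1+\alpha)$ and $\bar v=(1-\alpha)v+\alpha p$, so that $p=(1-\alpha)x+\alpha\bar v$. Compute a vector $g$ with $\|g-\nabla\Phi(p)\|_\infty\le\varepsilon$. By Hoeffding's inequality, averaging $\poly(n)$ samples achieves this whp in one round. Then set
\[
v^+=\arg\min_{v'\in Q}\Bigl\{\alpha\langle g,v'\rangle+\frac\lambda2\|v'-\bar v\|_2^2\Bigr\},\qquad
d_e=\begin{cases}\alpha(v^+_e-\bar v_e)&\text{if }g_e\ge-u,\\ 18\alpha&\text{if }g_e<-u,\end{cases}
\]
and $x^+=p+d$.

The iterate $x$ stays in $[0,30]^E$. Indeed, in the first case $x_e^+=(1-\alpha)x_e+\alpha v_e^+$, and in the second $x_e^+\le30-\frac{21\alpha}{1+\alpha}+18\alpha\le30$. It follows that $\|d\|_\infty\le30\alpha\le\sigma$ and $z_e(p)\le10u-g_e$. By Lemma~\ref{lem:smooth},
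\[
\Phi(x^+)\le\Phi(p)+\sum_e\Bigl(g_ed_e+\frac{90}{\sigma}\max\{u,-g_e\}\,d_e^2\Bigr)+30\alpha n\varepsilon .
\]
Each summand is at most $\alpha g_e(v_e^+-\bar v_e)+\frac\lambda2(v_e^+-\bar v_e)^2$. In the first case this holds because $\sigma\le\mu/u$ gives $90u\alpha^2/\sigma\le\lambda/2$. In the second case the summand is at most $9\alpha g_e$, while $g_e<0$ and $v_e^+-\bar v_e\le9$. Using the optimality of $v^+$ and $x^*\in Q$, we get
\[
\Phi(x^+)+\frac\lambda2\|x^*-v^+\|_2^2\le\Phi(p)+\alpha\langle g,x^*-\bar v\rangle+\frac\lambda2\|x^*-\bar v\|_2^2+30\alpha n\varepsilon .
\]
Replacing $g$ by $\nabla\Phi(p)$ costs at most another $30\alpha n\varepsilon$. Next,
\begin{align*}
\alpha(x^*-\bar v)&=\alpha(x^*-p)+(1-\alpha)(x-p),\\
\|x^*-\bar v\|_2^2&\le\alpha\|x^*-p\|_2^2+(1-\alpha)\|x^*-v\|_2^2 .
\end{align*}
Apply strong convexity between $p$ and $x^*$, and convexity between $p$ and $x$. The potential $\Psi=\Phi(x)-\Phi(x^*)+\frac\lambda2\|x^*-v\|_2^2$ then satisfies
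\[
\Psi^+\le(1-\alpha)\Psi+60\alpha n\varepsilon .
\]
Initially $\Psi\le n^{O(1)}u$. After $O(\alpha^{-1}\log n)$ steps, $\Psi\le120n\varepsilon\le\lambda w^2/32$. Since $x\ge0$ we have $\Phi(x)\ge\Phi(x^*)$, and so $\|v-x^*\|_2\le w/4$.
\end{proof}

\end{document}
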